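# A short proof of the contraction and bracket bounds for pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging an image over a window of a group of transformations makes it less sensitive to these transformations. Bécigneul (2017) quantified this in two theorems, one bounding distances along a pooled orbit and the other bounding Lie brackets of its vector fields. We prove both, with the same constants, in one paragraph each. By differentiating on the group rather than on the orbit, we dispense with the Lie group structure of the orbit and with the stabilizer, closedness, injectivity and decay assumptions. We also show that the curvature corollary drawn from these theorems needs an additional hypothesis.

## 1. Introduction

What does pooling do to an orbit? DiCarlo and Cox (2007) proposed that the visual system separates objects by gradually flattening the manifolds formed by their views, and *I*-theory models one stage of this processing as an average over part of a group (Anselmi et al., 2013, 2016). In this setting, Bécigneul (2017), cited below as [B], proved that a transformation moves a pooled image by at most a multiple of the measure of the symmetric difference between the window and its translate. An infinitesimal version bounds the Lie brackets on the pooled orbit. Related stability estimates exist for smooth averaging kernels (Mallat, 2012; Bietti and Mairal, 2019) and for max pooling over affine groups (King et al., 2026). These concern other operators, and we know of no proof of the bracket bound besides the one in [B].

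What does that proof require? For the distance bound, [B] treats the two halves of the symmetric difference separately, expanding the squared norm of each into a triple integral. For the bracket bound, it makes the quotient by the stabilizer a Lie group, identifies this quotient with the orbit, and transfers the structure to the pooled orbit by the inverse function theorem. It then pushes vector fields forward, using a lemma that exchanges pooling with differentiation, and passes to the limit under a decay assumption.

How much of this is necessary? The distance bound takes one application of Minkowski's inequality. The idea is not ours: cancelling the overlap of two windows is already in [B], and is the classical way to obtain almost invariant averages from the sets of Følner (1955). We only compress the computation and keep a sharper right-hand side. The main simplification is in the bracket bound. Viewed as a function on the group, each pixel of the pooled image is smooth, so the bracket is a first derivative by the very definition of the Lie algebra. Fatou's lemma, applied to difference quotients as is customary for Sobolev spaces, then bounds it. None of the constructions above is needed, and no result of [B] is used.

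Section 2 collects the tools, and Section 3 states the theorems and applies them to rigid motions. The proofs are in Appendix A. Appendix B contains two counterexamples, on which the proofs do not depend.

## 2. Some background material

### 2.1 Groups and geometry

Let $G$ be a Lie group with identity $e$ and Lie algebra $\mathfrak g$. Each $\xi\in\mathfrak g$ acts on smooth scalar functions on $G$ as a left-invariant vector field,
$$D_\xi F(g)=\frac{d}{dt}\Big|_{t=0}F(g\exp(t\xi)).$$
The bracket of $\mathfrak g$ is defined by the identity
$$D_\xi D_{\xi'}-D_{\xi'}D_\xi=D_{[\xi,\xi']}\tag{1}$$
(Lee, 2013, Chapter 8). The group is *unimodular* when its Haar measure $\mu$ is invariant under right as well as left translations.

### 2.2 Averages of images

A smooth action of $G$ on $\mathbb R^2$ transforms images by $(L_gf)(x)=f(g^{-1}x)$, so that $L_{gh}=L_gL_h$. If $J_g$ denotes the Jacobian determinant of $x\mapsto gx$, a change of variables gives
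$$\|L_gf\|_2^2=\int_{\mathbb R^2}|f(x)|^2\,|J_g(x)|\,dx.\tag{2}$$

To estimate averages we use *Minkowski's integral inequality* (Folland, 1999, Theorem 6.19). For $K\subset G$ compact and $F$ measurable on $K\times\mathbb R^2$,
$$\Big\|\int_KF(h,\cdot)\,d\mu(h)\Big\|_2\leqslant\int_K\|F(h,\cdot)\|_2\,d\mu(h),$$
and the inner integral converges absolutely almost everywhere when the right-hand side is finite.

## 3. Main results: framework and theorems

The setting is that of [B]. A unimodular Lie group $G$ acts smoothly on $\mathbb R^2$, and on $L^2(\mathbb R^2)$ through the operators $L_g$. The window $G_0$ is a compact neighborhood of $e$, and $\lambda$ is a constant with $|J_h(x)|\leqslant\lambda$ for all $h\in G_0$ and $x\in\mathbb R^2$. Put
$$\Phi(f)=\frac1{\mu(G_0)}\int_{G_0}L_hf\,d\mu(h),\qquad \delta(g)=\frac{\mu((G_0g)\,\Delta\,G_0)}{\mu(G_0)},$$
where $\Delta$ is the symmetric difference.

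**Theorem 1.** *For every $f\in L^2(\mathbb R^2)$ and $g\in G$,*
$$\begin{aligned}\|\Phi(L_gf)-\Phi(f)\|_2&\leqslant\sqrt\lambda\,\delta(g)\max\big(\|f\|_2,\|L_gf\|_2\big)\\&\leqslant\sqrt\lambda\,\max\big(1,\sqrt{\|J_g\|_\infty}\big)\,\delta(g)\,\|f\|_2.\end{aligned}$$

*Proof:* Given in Appendix A.

The second line is Theorem 1 of [B]. We keep the first because it behaves well as $g\to e$: the norm $\|L_gf\|_2$ tends to $\|f\|_2$, whereas $\|J_g\|_\infty$ need not tend to $1$ (Proposition B.1). The passage to the limit in [B] uses the latter convergence, so the first line also closes a gap.

We turn to vector fields. Fix $f\in L^2(\mathbb R^2)\cap\mathcal C^\infty(\mathbb R^2)$ and parametrize its pooled orbit $\Phi(G\cdot f)$ by $\Psi(g)=\Phi(L_gf)$, that is,
$$\Psi(g)(x)=\frac1{\mu(G_0)}\int_{G_0}f(g^{-1}h^{-1}x)\,d\mu(h).$$
The integrand is smooth and $G_0$ is compact, so this is smooth in $(g,x)$, and we may apply $D_\xi$ to $\Psi$ at each pixel $x$. The field $\tilde X_\xi$ of [B] is defined by $\tilde X_\xi(\Psi(g))=D_\xi\Psi(g)$.

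What is the bracket of two such fields? On a submanifold of a linear space, $[X,Y]$ is the derivative of $Y$ along $X$ minus the derivative of $X$ along $Y$. The curve $t\mapsto\Psi(\exp(t\xi))$ leaves $\Phi(f)$ with velocity $\tilde X_\xi$, and along it $\tilde X_{\xi'}$ equals $D_{\xi'}\Psi(\exp(t\xi))$. Hence
$$[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}=(D_\xi D_{\xi'}\Psi-D_{\xi'}D_\xi\Psi)(e).\tag{3}$$
Derivatives taken in $L^2$, when they exist, agree with those taken at each pixel, because an $L^2$-convergent sequence has a subsequence converging almost everywhere. So (3) is the bracket considered in [B]. Its right-hand side makes sense even when the pooled orbit is not a manifold, and we take it as the definition in that case.

Finally, for $\zeta\in\mathfrak g$ let
$$p(\zeta)=\liminf_{s\downarrow0}\frac{\delta(\exp(s\zeta))}{s}\in[0,\infty].$$
This stands for the derivative $\frac{d}{ds}\big|_{s=0}\delta(\exp(s\zeta))$ of [B]. Since $\delta(g^{-1})=\delta(g)$, the function being differentiated is even, and it typically has a corner at $0$. Whenever its left, right or two-sided derivative exists, the square of that derivative is $p(\zeta)^2$.

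**Theorem 2.** *For every $f\in L^2(\mathbb R^2)\cap\mathcal C^\infty(\mathbb R^2)$ and $\xi,\xi'\in\mathfrak g$,*
$$\big\|[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}\big\|_2^2\leqslant\lambda\,p([\xi,\xi'])^2\,\|f\|_2^2.$$

*Proof:* Given in Appendix A.

This contains Theorem 2 of [B], where it is further assumed that:

- $f$ has a decaying gradient and lies in a finite-dimensional invariant manifold;
- its stabilizer is a normal, embedded Lie subgroup;
- its orbit is locally closed;
- $\Phi$ is injective on the orbit and on its Lie algebra.

For a bi-invariant Riemannian metric on a Lie group, left-invariant fields satisfy $R(X,Y,Y,X)=\frac14\|[X,Y]\|^2$ (Milnor, 1976). Theorem 2 with $\lambda=1$ therefore gives the following.

**Corollary.** *Suppose that $|J_g|=1$ for all $g$, that $\Phi(G\cdot f)$ is a Lie group immersed in $L^2$ on which the $\tilde X_\xi$ are left-invariant, and that its induced metric is bi-invariant. Then*
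$$0\leqslant R_{\Phi(f)}(\tilde X_\xi,\tilde X_{\xi'},\tilde X_{\xi'},\tilde X_\xi)\leqslant\tfrac14\,p([\xi,\xi'])^2\,\|f\|_2^2.\tag{4}$$
*For an orthonormal pair, the middle term is the sectional curvature.*

*Remark.* In [B], bi-invariance is said to follow from $|J_g|=1$. It has to be assumed separately: Proposition B.2 gives an example in which all the other assumptions hold and (4) fails. Theorems 1 and 2 are unaffected.

As an application, take the group $G=\mathbb R^2\ltimes SO(2)$ of rigid motions $(\varphi,b):x\mapsto r_\varphi x+b$, where $r_\varphi$ is the rotation by $\varphi$. Its Haar measure is $d\varphi\,db$, and $\lambda=1$. Let $G_0=[-\theta,\theta]\times Q$, with $0<\theta<\pi$ and $Q=[-a/2,a/2]^2$.

For $\xi=(\omega,u)$ and $\xi'=(\omega',u')$, the bracket is the translation generator $(0,v)$ with $v=r_{\pi/2}(\omega u'-\omega'u)$. Since $(\varphi,b)(0,sv)=(\varphi,b+sr_\varphi v)$, right multiplication shifts the slice of $G_0$ at angle $\varphi$ by $sr_\varphi v$. For small $w$, the area of $(Q+w)\,\Delta\,Q$ is $2a|w|_1-2|w_1w_2|$, where $|w|_1=|w_1|+|w_2|$. Thus
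$$p([\xi,\xi'])=\frac1{\theta a}\int_{-\theta}^{\theta}|r_\varphi v|_1\,d\varphi\leqslant\frac{2\sqrt2}{a}\,|v|.$$
(The corresponding computation in [B] omits $r_\varphi$ and the absolute values.) By Theorem 2, every smooth square-integrable image satisfies
$$\big\|[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}\big\|_2\leqslant\frac{2\sqrt2}{a}\,|\omega u'-\omega'u|\,\|f\|_2.$$

## 4. Conclusion

Both theorems come from one observation: transforming the image amounts to moving the window, and only the symmetric difference of the two windows contributes to the change. The bracket bound is the derivative of this statement in the direction $[\xi,\xi']$, which is why it needs no assumption on the orbit. Curvature depends also on the metric, and without bi-invariance the bracket does not control it.

## References

F. Anselmi, J. Z. Leibo, L. Rosasco, J. Mutch, A. Tacchetti and T. Poggio. Unsupervised learning of invariant representations in hierarchical architectures. arXiv:1311.4158, 2013.

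F. Anselmi, L. Rosasco and T. Poggio. On invariance and selectivity in representation learning. *Information and Inference* 5, 2016. arXiv:1503.05938.

[B] G. Bécigneul. On the effect of pooling on the geometry of representations. arXiv:1703.06726, 2017.

A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. *Journal of Machine Learning Research* 20, 2019.

J. J. DiCarlo and D. D. Cox. Untangling invariant object recognition. *Trends in Cognitive Sciences* 11, 2007.

M. P. do Carmo. *Riemannian Geometry*. Birkhäuser, 1992.

G. B. Folland. *Real Analysis*, 2nd edition. Wiley, 1999.

E. Følner. On groups with full Banach mean value. *Mathematica Scandinavica* 3, 1955.

E. J. King, D. G. Mixon, M. Perlmutter and L. Ver Hoef. Transversal pooling neural networks. arXiv:2609.36237, 2026.

J. M. Lee. *Introduction to Smooth Manifolds*, 2nd edition. Springer, 2013.

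S. Mallat. Group invariant scattering. *Communications on Pure and Applied Mathematics* 65, 2012.

J. Milnor. Curvatures of left invariant metrics on Lie groups. *Advances in Mathematics* 21, 1976.

## Appendix A. Proofs of Theorem 1 and Theorem 2

Both statements are trivial for $f=0$, so let $f\neq0$. Rescaling $\mu$ changes neither $\Phi$ nor $\delta$, so let $\mu(G_0)=1$.

**Proof of Theorem 1.** Right-invariance of $\mu$ gives $\Phi(L_gf)=\int_{G_0g}L_hf\,d\mu(h)$, so
$$\Phi(L_gf)-\Phi(f)=\int_{G_0\cup G_0g}(\mathbf 1_{G_0g}-\mathbf 1_{G_0})(h)\,L_hf\,d\mu(h).$$
Each $L_hf$ in this integral is $L_kf$ or $L_k(L_gf)$ for some $k\in G_0$, so by (2) its norm is at most $\sqrt\lambda\max(\|f\|_2,\|L_gf\|_2)$. Since $\int|\mathbf 1_{G_0g}-\mathbf 1_{G_0}|\,d\mu=\delta(g)$, Minkowski's inequality gives the first bound. The second follows from (2). $\square$

**Proof of Theorem 2.** Put $g_s=\exp(s[\xi,\xi'])$. By (3) and (1), the bracket equals $D_{[\xi,\xi']}\Psi(e)$, the pointwise limit of $(\Phi(L_{g_s}f)-\Phi(f))/s$ as $s\downarrow0$. Fatou's lemma and Theorem 1 give
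$$\big\|[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}\big\|_2\leqslant\liminf_{s\downarrow0}\ \sqrt\lambda\,\frac{\delta(g_s)}{s}\,\max\big(\|f\|_2,\|L_{g_s}f\|_2\big).$$
Now $|J_{g_s}|\to1$ pointwise, and $|J_{g_s}|\leqslant\lambda$ for small $s$ because then $g_s\in G_0$. Dominated convergence in (2) yields $\|L_{g_s}f\|_2\to\|f\|_2$, so the right-hand side equals $\sqrt\lambda\,p([\xi,\xi'])\,\|f\|_2$. $\square$

## Appendix B. Supplementary material

In both examples $G=\mathbb R^2\ltimes SO(2)$.

**Proposition B.1.** *There are a smooth action of $G$ on $\mathbb R^2$ with $|J_g|\leqslant3$ for all $g$, and elements $\xi,\xi'\in\mathfrak g$, such that $\|J_{\exp(s[\xi,\xi'])}\|_\infty=3$ for every $s\neq0$.*

*Proof.* Let $\rho(y)=2+\sin(y^2)$. Conjugate the usual action by the diffeomorphism $V(y,z)=(\int_0^y\rho,\,z)$, so that $g$ acts as $V\circ g\circ V^{-1}$. Every Jacobian is a ratio of two values of $\rho$, hence at most $3$.

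By the bracket formula of Section 3, we can choose $[\xi,\xi']$ to generate the unit-speed horizontal translation. The Jacobian of $\exp(s[\xi,\xi'])$ at $V(y,z)$ is then $\rho(y+s)/\rho(y)$. At $y_n=\sqrt{2\pi n-\pi/2}$, this ratio equals $2-\cos(2sy_n+s^2)$. For $s\ne0$, the sequence $2sy_n$ is unbounded and its increments tend to $0$, so it is dense modulo $2\pi$. The supremum is therefore $3$. $\square$

**Proposition B.2.** *Let $G$ act in the usual way, so that $|J_g|=1$. Let $f(x)=x_1e^{-|x|^2/2}$ and $G_0=[-\varepsilon,\varepsilon]\times[-\varepsilon,\varepsilon]^2$. For every sufficiently small rational $\varepsilon>0$, the four assumptions listed after Theorem 2 hold, but (4) fails when $\xi,\xi'$ generate the two coordinate translations.*

*Proof.* Write $\gamma(x)=e^{-|x|^2/2}$. Let $\Phi_\varepsilon$ be the pooling operator, let $\Phi_0$ be the identity, and put $\Psi_\varepsilon(g)=\Phi_\varepsilon(L_gf)$. These maps are smooth from $G$ to $L^2$, because $f$ is a Schwartz function and $\Phi_\varepsilon$ is bounded and linear.

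*The assumptions hold.* A motion fixing $f$ fixes the center of mass $0$ of $f^2$, so it is a rotation, and the only rotation fixing $f$ is the identity. The stabilizer is thus trivial. The derivatives of $\Psi_0$ at $e$ with respect to $b_1,b_2,\varphi$ are
$$(x_1^2-1)\gamma,\qquad x_1x_2\gamma,\qquad x_2\gamma.$$
They are nonzero, and pairwise orthogonal by parity. Applying the isometries $L_g$, we see that $\Psi_0$ is an injective immersion.

The operator $\Phi_\varepsilon$ is an average over rotations followed by an average over translations. The first preserves radial functions and multiplies the angular Fourier mode of order $n\neq0$ by $\sin(n\varepsilon)/(n\varepsilon)$, which is nonzero for rational $\varepsilon>0$. The second is a Fourier multiplier that is nonzero almost everywhere. So $\Phi_\varepsilon$ is injective on $L^2$, and $\Psi_\varepsilon$ is also an injective immersion.

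These immersions, including $\Psi_0$, are embeddings. Indeed, suppose that $\Psi_\varepsilon(g_n)\to\Psi_\varepsilon(g)$. This limit is nonzero, whereas $\Psi_\varepsilon(h)$ tends weakly to $0$ as $h\to\infty$. Hence $(g_n)$ is bounded, and by injectivity its only cluster point is $g$. We may therefore take $G\cdot f$, which consists of Schwartz functions, as the invariant manifold, and all four assumptions hold.

*The curvature before pooling.* The translates of $f$ form a surface in $G\cdot f$. This surface is flat, since its metric has constant coefficients in $b_1,b_2$. Its unit normal at $f$ within $G\cdot f$ is $\nu=\sqrt{2/\pi}\,x_2\gamma$, and its second fundamental form is $h_{ij}=\langle\partial_i\partial_jf,\nu\rangle$. Parity in $x_2$ gives $h_{11}=h_{22}=0$, while
$$h_{12}=\sqrt{2/\pi}\int_{\mathbb R^2}(x_1^2-1)\,x_2^2\,e^{-|x|^2}dx=-\sqrt{\pi/8}.$$
The Gauss equation (do Carmo, 1992, Chapter 6) states that the curvature component $R_{1221}$ of the surface is that of the ambient manifold plus $h_{11}h_{22}-h_{12}^2$. As the surface is flat, the orbit $G\cdot f$ has $R_{1221}=\pi/8$ at $f$.

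*The curvature after pooling.* For each $u\in L^2$, the map $g\mapsto L_gu$ is continuous, so $\Phi_\varepsilon u\to u$ as $\varepsilon\to0$. At $e$, the coefficients of the metric pulled back by $\Psi_\varepsilon$, and their first two derivatives, are finite sums of terms $\langle\Phi_\varepsilon u,\Phi_\varepsilon w\rangle$, where $u,w$ are fixed derivatives of $\Psi_0$. They therefore converge to the corresponding quantities for $\Psi_0$, whose metric is nondegenerate. Consequently
$$R_{\Phi_\varepsilon(f)}(\tilde X_\xi,\tilde X_{\xi'},\tilde X_{\xi'},\tilde X_\xi)\longrightarrow\pi/8>0.$$
But translations commute, so $[\xi,\xi']=0$ and the right-hand side of (4) is $0$. $\square$
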